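# REGULARITY AND THE PRICE OF STAGES IN BAYESIAN CLINICAL TRIALS

Claude

*Autonomous unpublished manuscript*

A known treatment and a new one, both with Bernoulli responses, are allocated to a random number $N$ of patients so as to obtain as many successes as possible. The trial has $D$ stages whose lengths may depend on the data. We ask how many successes are lost relative to the best fully sequential strategy, when $EN=m$ is large and the success probabilities differ by order $m^{-1/2}$.

If the distribution of $N$ is *regular*, the loss is at most $C\sqrt m\,e^{-c\sqrt D}$.

For smooth distributions, regular or not, and under a mild condition on the prior, the loss is at most $C\sqrt m/D^2$. This order is exact whenever the option of returning to the new treatment is worth order $\sqrt m$ successes. That happens for some prior if and only if the distribution is not regular.

Thus $O(\log^2 m)$ stages bring a regular trial within one success of the sequential optimum, while a smooth irregular trial can require order $m^{1/4}$. A converse to the theorem of Witmer (1986) follows.

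*AMS subject classifications.* Primary 62C10; secondary 62L05, 62L15.

*Key words and phrases.* Multistage trial, one-armed bandit, random horizon, regular discounting.

**1. Introduction.** A trial conducted in stages is easier to run than one that is replanned after every patient, but it yields fewer successes. This paper is about the size of the difference, which turns out to depend sharply on the distribution of the number of patients.

We use the model of Witmer (1986). Treatment 1 has known success probability $\theta_1\in(0,1)$. The success probability $\theta_2$ of treatment 2 has prior distribution $\Pi$. The number of patients, $N$, is independent of $\theta_2$ and of the responses, and is not revealed in advance. Utility is the expected number of successes. Equivalently, the response of patient $n$ is discounted by $\alpha_n=P(N\ge n)$.

We consider large trials in which the choice of treatment remains in doubt for a substantial fraction of the patients. Thus $EN=m$ is a large integer and
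$$\theta_2=\theta_1+H/\sqrt m,$$
where $H$ has a fixed distribution with $|H|\le A$. This is the scaling behind the diffusion approximations of Chernoff and Ray (1965) and Petkau (1978).

Berry and Fristedt (1979) showed that the sequential problem reduces to optimal stopping, for all $\theta_1$ and $\Pi$, exactly when the discount sequence is regular. Witmer (1986) showed that under regularity a trial with any fixed number of stages needs treatment 1 only in its last stage. His Example 3 shows that the converse fails for two stages. Cheng and Berry (1995) studied the structure of optimal multistage designs, and Hardwick and Stout (2002) computed optimal designs with few stages.

Perchet, Rigollet, Chassang and Snowberg (2016) and Gao, Han, Ren and Zhou (2019) found how many stages are needed to attain the minimax rate of regret. Regret is measured against an experimenter who knows $\theta_2$. Here we compare with the best sequential strategy, so the loss of interest is a vanishing fraction of the regret.

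That finer comparison has been made for stopping problems. Dupuis and Wang (2005) found the rate of convergence for a fixed grid of decision times. Bayraktar and Kravitz (2015) proved convergence, in quickest detection, as the number of adaptively timed observations grows. Bartroff (2006) studied the sampling of Brownian motion in stages until it crosses a boundary. Without regularity our problem is not a stopping problem, and the sequential optimum may change treatments very often. Our main results concern this case.

A $D$-stage strategy divides the patients into at most $D$ consecutive groups, the last of them unlimited. The size of each group and the treatments within it are functions of the responses in earlier groups. Responses to treatment 1 carry no information, so we may assume that they are ignored. Let $U_D$ be the maximal utility of a $D$-stage strategy and $U_\infty$ that of a sequential strategy. Let $U^\circ$ be the maximal utility of a *stopping strategy*, that is, a sequential strategy that never uses treatment 2 after treatment 1. The *loss* of a strategy is $U_\infty$ minus its utility.

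Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless otherwise indicated, they depend only on $\theta_1$, the distribution of $H$, and the limiting distribution of $N/m$. We always assume $m\ge C$.

In Section 2 we describe the distributions on $N$ and the optimal sequential strategy. In Section 3 we show that the best stopping strategy can be imitated with very few stages. The main results are in Section 4, where we establish the order $\sqrt m/D^2$ and determine when it applies.

**2. Distributions on $N$ and the switching boundary.** Let $T$ be a positive random variable with mean 1, and put
$$\bar F(t)=P(T>t),\qquad \Psi(t)=\int_t^\infty \bar F(x)\,dx .$$
Patients arrive at intervals of length $1/m$, the first at a uniform time in $(0,1/m)$, and $N$ is the number who arrive by time $T$. Then
$$\alpha_n=m\int_{(n-1)/m}^{n/m}\bar F(t)\,dt,\qquad \gamma_{n+1}\equiv\sum_{i>n}\alpha_i=m\Psi(n/m).$$
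The value $N=0$ is possible, but conditioning it away only multiplies all utilities by a factor tending to 1. Write $p_n=P(N=n)=\alpha_n-\alpha_{n+1}$.

DEFINITION. The variable $T$ is *regular* if $\Psi$ is log-concave, that is, if the mean residual life $e(t)=\Psi(t)/\bar F(t)$ is nonincreasing. It is *smooth* if $ET^4<\infty$ and $T$ has a positive, continuously differentiable density $f$ on $[0,\infty)$ such that, for some $\lambda\ge0$,
$$\sup_t\ \sqrt{1+t}\,\bigl|f'(t)/f(t)+\lambda\bigr|<\infty .$$
The variable $H$ is *admissible* if, on some neighborhood of 0, its distribution either has no mass or has a density bounded away from 0 and $\infty$.

EXAMPLE 1. If $T=1$ then $N=m$ is known, and $T$ is regular. The exponential distribution is regular and smooth. Finite mixtures of two or more different exponentials are smooth but not regular, as are the Pareto densities proportional to $(a+t)^{-a-2}$, $a>3$. Every positive, continuously differentiable density with mean 1 that is exponential beyond some point is smooth.

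If $T$ is regular then $\gamma_n\gamma_{n+2}\le\gamma_{n+1}^2$ for all $n$, which is regularity of the discount sequence. Berry and Fristedt (1979, Theorem 2.1) proved that for such a sequence, and any $\theta_1$ and prior, some stopping strategy is optimal among sequential strategies.

Let $Y_s$ be the number of successes in the first $s$ observations on treatment 2, minus $s\theta_1$. Write $P_\theta$ for probability when $\theta_2=\theta$, and $P_0$ when $\theta_2=\theta_1$. Throughout, $\theta$ ranges over the support of $\Pi$. The likelihood ratio of $P_\theta$ to $P_0$ is $\Lambda_\theta(s,Y_s)$, where
$$\Lambda_\theta(s,y)=e^{\kappa y-sI},\qquad \kappa=\log\frac{\theta(1-\theta_1)}{\theta_1(1-\theta)},\qquad I=\log E_0e^{\kappa Y_1}.$$
Here $\kappa$ has the sign and the order of $\theta-\theta_1$, and $0\le I\le\kappa^2/8$. For real $y$ put
$$g(s,y)=\int(\theta-\theta_1)\Lambda_\theta(s,y)\,d\Pi,\qquad \bar g(s,y)=\int|\theta-\theta_1|\Lambda_\theta(s,y)\,d\Pi .$$
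The function $g$ is nondecreasing in $y$.

The trial is in *state* $(s,n,y)$ when $n$ patients have been treated, $s$ of them with treatment 2, and $Y_s=y$. For an event $\mathcal E$ determined by the first $n$ patients, and with $\bar g$ evaluated at the state then reached,
$$E_0[\bar g;\mathcal E]=\int|\theta-\theta_1|P_\theta(\mathcal E)\,d\Pi\le Am^{-1/2}\sup_\theta P_\theta(\mathcal E).\tag{1}$$

A continuation from a state is described by $0\le u_0\le u_1\le\cdots\le\infty$. Here $u_j$ is the number of further patients given treatment 1 before the $(j+1)$st further use of treatment 2, and it depends on the first $j$ new responses to treatment 2. With $\alpha_\infty=0$, define
$$V(s,n,y)=\sup_u E_0\sum_{j\ge0}\alpha_{n+j+u_j+1}\,g(s+j,y+Y_j).$$
Define $V^\circ$ in the same way, with every $u_j\in\{0,\infty\}$. Then
$$U_\infty=m\theta_1+V(0,0,0),\qquad U^\circ=m\theta_1+V^\circ(0,0,0).$$
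Both functions are continuous in $y$, and $0\le V^\circ\le V\le\gamma_{n+1}\bar g$.

The advantage of giving treatment 2 to the next patient is
$$G(s,n,y)=\alpha_{n+1}g(s,y)+E_0V(s+1,n+1,y+Y_1)-V(s,n+1,y).$$
The optimality equation reads
$$V(s,n,y)-V(s,n+1,y)=G^+(s,n,y).\tag{2}$$
Say that a patient *costs* $G^+$ if given treatment 1 and $G^-$ if given treatment 2, where $G$ is evaluated at the current state. Summing the optimality equation along the trial gives, for every strategy,
$$\text{loss}=E_0(\text{total cost}).\tag{3}$$
The remainder after $n$ patients tends to zero by (1). In particular, it is optimal to use treatment 2 exactly when $G>0$. Similarly, $U^\circ$ is attained by stopping when $V^\circ$ first vanishes.

The function $V$ is a supremum of linear functionals of the measure $\Lambda_\theta(s,y)\,d\Pi$, and this measure is a martingale under $P_0$. Hence, for every $j$,
$$E_0V(s+j,n,y+Y_j)\ge V(s,n,y),\qquad\text{and so}\qquad G\ge\alpha_{n+1}g.\tag{4}$$

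To compare states, associate with $(s,n,y)$ the random array
$$r(j,k)=p_{n+j+k+1}\,g(s+j,y+Y_j),\qquad j,k\ge0.$$
The next lemma is an instance of the lattice argument of Topkis (1978).

LEMMA 1. *Let states $x$ and $x'$ have arrays with $r'\ge\rho r$ for a constant $\rho>0$. Let $u$ be an optimal continuation from $x$ among those with $u_0=0$. Then*
$$G(x')-\rho G(x)\ \ge\ E_0\sum_{j:\,u_j=0}\{r'(j,0)-\rho r(j,0)\}\ \ge\ 0 .$$

PROOF. The value of a continuation is $\Phi_r(u)=E_0\sum_j\sum_{k\ge u_j}r(j,k)$. Also, $G(x)$ is the maximum of $\Phi_r$ over $u_0=0$ minus its maximum over $u_0\ge1$. Let $u'$ maximize $\Phi_{r'}$ subject to $u_0'\ge1$, and let $\mathcal S=\{(j,k):u_j\le k<u_j'\}$. Then
$$G(x')\ge\Phi_{r'}(u\wedge u')-\Phi_{r'}(u')=E_0\sum_{\mathcal S}r',\qquad G(x)\le\Phi_r(u)-\Phi_r(u\vee u')=E_0\sum_{\mathcal S}r .$$
The set $\mathcal S$ contains $(j,0)$ whenever $u_j=0$. □

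It follows that $G$ is nondecreasing in $y$, and the same is clear for $V^\circ$. So there are boundaries $b$ and $b^\circ$, possibly infinite, such that
$$G(s,n,y)>0\iff y>b(s,n),\qquad V^\circ(s,n,y)>0\iff y>b^\circ(s,n).$$

LEMMA 2. *There is a constant $C_0$ such that $b$ and $b^\circ$ change by at most $C_0/\sqrt m$ when $s$ increases by 1. If $T$ is smooth and $H$ is admissible, the same holds when $n$ increases by 1, provided $s\le n$.*

PROOF. Let $x=C_0/\sqrt m$. For large $C_0$ we have $I\le|\kappa|x$. Considering the two signs of $\theta-\theta_1$ separately gives
$$g(s+1,y-x)\le g(s,y)\le g(s+1,y+x).\tag{5}$$
The first assertion follows from Lemma 1 for $b$, and directly for $b^\circ$.

For the second, let $a=a_0\{m/(m+s)\}^{1/2}$, where $[-2a_0,2a_0]$ lies in the neighborhood given by admissibility. When $|H|\le2a$ we have $sI\le C$. Thus for $y\ge0$ the contribution of $\{|H|\le a\}$ to $\bar g(s,y)$ is at most $C$ times that of $\{a<H\le2a\}$. For $y<0$ use $\{-2a\le H<-a\}$ instead. Hence
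$$\bar g(s,y)\le C\sqrt{m+s}\int(\theta-\theta_1)^2\Lambda_\theta(s,y)\,d\Pi,$$
and therefore
$$g(s,y+x)-g(s,y)\ge cx\,|g(s,y)|/\sqrt{m+s}.$$

Since $p_i=\int f(t)(1-|mt-i|)^+dt$, smoothness gives
$$p_{i+1}=e^{-\lambda/m}(1+\varepsilon_i)p_i,\qquad |\varepsilon_i|\le C/\sqrt{m(m+i)} .$$
For large $C_0$ and $s\le i$ we thus have $g(s,y+x)\ge g(s,y)+2|\varepsilon_i g(s,y)|$. Consequently
$$p_{i+1}g(s,y+x)\ge e^{-\lambda/m}p_i\,g(s,y),\qquad p_i\,g(s,y+x)\ge e^{\lambda/m}p_{i+1}g(s,y).$$
Lemma 1 now gives the assertion for $b$. By summation, $\alpha_{i+1}/\alpha_i$ satisfies the same estimate as $p_{i+1}/p_i$. The last display therefore holds with $\alpha$ in place of $p$, which gives the assertion for $b^\circ$. □

**3. Stopping strategies carried out in stages.** To imitate a stopping strategy we need to locate only one boundary crossing. We do this by making each stage so short that the boundary stays many standard deviations away. Related ways of choosing stage lengths appear in Bartroff (2006). The resulting squared logarithm is analogous to the one found by Grill, Valko and Munos (2018) for locating the maximum of a Brownian path.

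THEOREM 1. *Suppose that $T$ is regular, or that $T$ is smooth with $\lambda>0$ and $H$ is admissible. Then for all $D$,*
$$U^\circ-U_D\le C\sqrt m\,e^{-c\sqrt D}.$$
*If $T$ is regular, $U^\circ$ may be replaced by $U_\infty$.*

PROOF. Tails of regular sequences are regular, so in the regular case $V^\circ=V$. This gives the last assertion. By (2), it also shows that $b^\circ$ is then nondecreasing in $n$. Thus in both cases $\beta(s)=b^\circ(s,s)$ satisfies
$$\beta(s+1)\ge\beta(s)-2C_0/\sqrt m.\tag{6}$$
In both cases, too, $\Psi(t)\le Ce^{-ct}$.

We may assume $D$ is large. Put
$$L=\lfloor c_1\sqrt D\rfloor,\qquad k=C_1L,\qquad d=\lceil me^{-L}\rceil,$$
where first $C_1$ is chosen large and then $c_1$ small. Replace $\beta$ by $\max\{\beta,-L^2\sqrt m\}$, and let $\tau$ be the first $s$ with $Y_s\le\beta(s)$. The replacement preserves (6). By Hoeffding's maximal inequality, it affects the treatment of the first $Lm$ patients with $P_\theta$-probability at most $e^{-L}$.

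The strategy is as follows. Suppose $s$ patients have been treated. If $\tau\le s$, or $s\ge Lm$, or $D-1$ stages have been used, give treatment 1 to all remaining patients. Otherwise give treatment 2 to $\delta$ patients, where $\delta$ is the least integer $j\in[d,m]$ with
$$Y_s-\beta(s+j)\le\sqrt{kj},$$
and $\delta=m$ if there is no such $j$.

We first bound the delay in noticing $\tau$. Call a stage unlucky if $Y_{s+j}-Y_s\le-\frac12\sqrt{k\max(j,d)}$ for some $j\le m$. The drift in $j$ steps is at most $A\sqrt j$. Hoeffding's maximal inequality on dyadic ranges of $j$ shows that a stage is unlucky with probability at most $CLe^{-ck}$. So the probability of any unlucky stage is at most $e^{-L}$.

Suppose $\tau=s+j$, with $1\le j<\delta$, in a stage that is not unlucky. Then $Y_s-\beta(s+j)<\frac12\sqrt{k\max(j,d)}$. Minimality of $\delta$ forces $j<d$, and then (6) forces $\delta=d$. The delay is therefore at most $d-1\le me^{-L}$.

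We next bound the probability of running out of stages. Let $W_s=Y_s-\beta(s)+\sqrt{kd}$. We claim that, for a stage beginning at $s<\tau$,
$$E_\theta\bigl[W_{s+\delta}^{1/2};\,\tau>s+\delta\bigm|\text{past}\bigr]\le W_s^{1/2}\exp(-c/k+C\delta/m).\tag{7}$$
Note that $W_s\ge\frac12\sqrt{k\delta}$. This is clear if $\delta=d$, and otherwise follows from (6) and $Y_s-\beta(s+\delta-1)>\sqrt{k(\delta-1)}$.

If $\delta=m$, then $E_\theta W_{s+\delta}^+\le W_s+C\sqrt m\le CW_s$, which gives (7). If $\delta<m$, then $W_{s+\delta}\le x+\xi$, where $\xi$ is the centered sum of the responses in the stage and
$$x=\min\{W_s,2\sqrt{k\delta}\}+C\delta/\sqrt m .$$
Here $\frac12\sqrt{k\delta}\le x\le3\sqrt{k\delta}$. For all real $t$ we have $\sqrt{(1+t)^+}\le1+t/2-t^2/8+C|t|^3$, so
$$E_\theta\sqrt{(x+\xi)^+}\le\sqrt x\,(1-c/k).$$
Moreover
$$\sqrt{x/W_s}\le\exp\bigl\{C\sqrt{\delta/(km)}\bigr\}\le\exp\{c/(2k)+C'\delta/m\}.$$
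This proves (7).

Before $\tau$ we have $W_s\ge\sqrt{kd}$, and $W_0/\sqrt{kd}\le1+L^2e^{L/2}$. By (7), the probability that $s<\min(\tau,Lm)$ after $D-1$ stages is at most $\exp\{CL-c(D-1)/k\}$. This is at most $e^{-L}$ when $c_1$ is small.

Outside an event of probability $3e^{-L}$, our strategy and the best stopping strategy therefore differ on at most $me^{-L}$ of the first $Lm$ patients. Their utilities differ by at most $A\sqrt m\,\{4e^{-L}+\Psi(L)\}$. □

**4. Trials that return to the new treatment.** In this section $T$ is smooth and, until Theorem 5, $H$ is admissible. If $b$ is infinite at one state with $s\le n$, then by Lemma 2 it has the same value at all of them. In that case $U_\infty=U^\circ=U_1$, and Theorems 2 and 3 below are trivial. So we assume that $b$ is finite and write
$$z=y-b(s,n).$$

The order $D^{-2}$ has a simple informal explanation. When the boundary recedes with $n$, the sequential optimum uses treatment 1 only until the boundary has dropped to $y$, and then tries treatment 2 again. Thus $z$ behaves like a reflected random walk. Following its contacts with zero to within a distance $h$ takes about $\sqrt m/h$ stages and loses about $h^2/\sqrt m$ successes. We prove that this can be achieved, then that nothing better is possible, and finally that every failure of regularity produces this situation.

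For the upper bound we condition on $N$. For $n<N$ put
$$\zeta=y-\min_{n\le i<N}b(s,i),$$
so that $\zeta\ge z$. Once $\zeta\le0$, the sequential optimum does not use treatment 2 again before the trial ends. Each value of $N$ therefore poses a problem with only one boundary crossing. This device is in the spirit of the connection between monotone control and stopping in Karatzas and Shreve (1984).

LEMMA 3. *For every state, $G^-(s,n,y)\le\bar g(s,y)\,P(N>n,\ \zeta\le0)$.*

PROOF. Let $n'$ be the first $i\ge n$ with $y>b(s,i)$, or $\infty$ if there is none. By (2), $V(s,n,y)=V(s,n',y)$, and $V$ is nonincreasing in its second argument. Hence
$$V(s,n,y)\le\alpha_{n'+1}g(s,y)+E_0V(s+1,n+1,y+Y_1).$$
This also holds when $n'=\infty$, since the left side is then zero. Thus $G^-\le(\alpha_{n+1}-\alpha_{n'+1})|g|$. Finally,
$$\alpha_{n+1}-\alpha_{n'+1}=P(n<N\le n')=P(N>n,\ \zeta\le0).\qquad\square$$

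Divide the patients into consecutive *periods* of length $m$. For $h_0\le h\le\sqrt m$, where $h_0$ is a large constant, the *$h$-rule* plans a stage as follows. Treatment 1 is given for as long as $z\le0$. Since $s$ and $y$ do not change meanwhile, the number of these patients is known in advance. Treatment 2 is then given to a *run* of
$$\delta=\lceil h^2(1+z/h)^{3/2}\rceil$$
patients, with $z$ evaluated at the start of the run. The stage is cut short if the period ends.

LEMMA 4. *Follow the $h$-rule from any state to the end of the current period. For every $\theta$:*

(a) *The expected number of stages is at most $C_2\sqrt m/h$, for a constant $C_2$.*

(b) *For each fixed $N$, the expected number of patients among the first $N$ who receive treatment 2 while $\zeta\le0$ is at most $Ch^2$.*

PROOF. (a) Let $\varphi(x)=x+2-2\sqrt{1+x}$ for $x\ge0$, and $\varphi(x)=0$ for $x<0$. This function is convex, $0\le\varphi'\le1$, and $\varphi''(x)=\frac12(1+x)^{-3/2}$ for $x>0$.

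Whether a stage will be cut short is known when it begins. Consider one that will not be. Its patients on treatment 1 do not decrease $\varphi(z/h)$. Let $x=z/h$ at the start of its run, and let $\xi$ be the centered sum of the responses in the run. With probability at least $c$ we have $\xi/h\ge c(1+x)^{3/4}$. Therefore
$$E_\theta\varphi(x+\xi/h)-\varphi(x)=E_\theta\{\varphi(x+\xi/h)-\varphi(x)-\varphi'(x)\xi/h\}\ge c .$$
By Lemma 2, the drift and the movement of the boundary alter $z$ by at most $C\delta/\sqrt m$ during the run. So the stage increases $\varphi(z/h)$, in expectation, by at least $c-C\delta/(h\sqrt m)$.

The run lengths in a period total at most $m$. By Lemma 2 and Doob's inequality, the expected oscillation of $z$ in a period is at most $C\sqrt m$. Summing over the stages proves (a), since at most one is cut short.

(b) Consider only times $n<N$. A patient on treatment 1 cannot increase $\zeta$. A patient on treatment 2 changes $\zeta$ by the increment of $Y$, up to an error of $2C_0/\sqrt m$. Every run begins with $\zeta\ge z>0$.

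Assign a run to class $r\in\{h,2h,4h,\dots\}$ if $r$ is the least of these numbers with $\zeta\le r$ at its start. A run of class $r$ has length at most $4h^{1/2}r^{3/2}\le4r^2$. We claim that the runs of class $r$ have expected total length at most $Cr^2$. This is trivial if $r>\sqrt m$.

Let $r\le\sqrt m$, and suppose a run of class $r$ begins after $s$ observations on treatment 2. Put $X_j=Y_{s+j}-Y_s+2C_0j/\sqrt m$ and consider the event
$$X_j\le r\ \text{ for } j\le17r^2,\qquad X_j\le-r\ \text{ for } r^2\le j\le17r^2.$$
The total drift is $O(r)$ and $r\ge h_0$. By Donsker's theorem the event has probability at least $c$.

On this event, every run beginning at $j<r^2$ has $\zeta\le2r$ at its start, and so ends before $j=17r^2$. No run can begin at $j\in[r^2,17r^2]$, because $\zeta\le0$ there. Hence no run at all begins at $j\ge r^2$. If the event fails, repeat the argument at the first run of class $r$ that begins after these $17r^2$ observations. Each repetition accounts for length at most $21r^2$, and the expected number of repetitions is at most $1/c$. This proves the claim.

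A run of class $r>h$ begins with $\zeta>r/2$. Its length $l$ is at most $m$, so the drift and the boundary contribute at most $C\sqrt l$ to the change in $\zeta$. This is at most $r/4$ when $r/h$ is large. By Hoeffding's inequality, a given patient in a run of class $r$ has $\zeta\le0$ with conditional probability at most $C\exp(-c\sqrt{r/h})$. Enlarging $C$ covers the remaining values of $r/h$. The expectation in (b) is thus at most
$$\sum_r Cr^2\exp\bigl(-c\sqrt{r/h}\bigr)\le Ch^2.\qquad\square$$

THEOREM 2. *If $m\ge CD^2$, then $U_\infty-U_D\le C\sqrt m/D^2$.*

PROOF. Since $U_\infty-U_1\le A\sqrt m$, we may assume $D$ is large. Let $q=\lfloor cD^{4/5}\rfloor$. For $1\le i\le q$, let $h_i$ be the least number of the form $2^{-l}\sqrt m$, $l\ge0$, that is at least $(i/q)^{5/4}\sqrt m$. The assumption on $m$ ensures $h_i\ge h_0$.

Begin period $i$ with the $h$-rule for $h=h_i$. Whenever $\lceil16C_2\sqrt m/h\rceil$ stages have been spent at the current $h$ without finishing the period, double $h$. If $h$ reaches $\sqrt m$, one stage finishes the period. After period $q$ use only treatment 1.

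The number of stages never exceeds
$$1+\sum_{i\le q}C\sqrt m/h_i\le1+Cq^{5/4},$$
which is at most $D$ for small $c$.

By Lemma 4(a) and Markov's inequality, the probability of $l$ or more doublings in a period is at most $16^{-l}$. Period $i$ contains some of the first $N$ patients with probability at most $\bar F(i-1)$. In the first $q$ periods treatment 1 is used only when it costs nothing. The later costs have expected total at most $A\sqrt m\,\Psi(q)$, by (1) and (2). Combining (1), (3), Lemma 3 and Lemma 4(b), we find that the loss is at most
$$\frac{C}{\sqrt m}\sum_{i\le q}\bar F(i-1)\sum_{l\ge0}16^{-l}(2^lh_i)^2+A\sqrt m\,\Psi(q).$$
Since $ET^4<\infty$, we have $\sum_i i^{5/2}\bar F(i-1)<\infty$ and $\Psi(q)\le Cq^{-3}$. The loss is therefore at most $C\sqrt m\,q^{-5/2}\le C\sqrt m/D^2$. □

The lower bound needs the cost of an error on each side of the boundary. Let $\mathcal B(R)$ be the set of states with $s\le n\le Rm$ and $|y|\le R\sqrt m$. On any such set, with constants depending on $R$,
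$$p_{n+1}\ge c/m,\qquad \alpha_{n+1}\ge c,\qquad |g|\le C/\sqrt m,\qquad c/m\le\partial g/\partial y\le C/m.\tag{8}$$

LEMMA 5. *Fix $R\ge1$ and let the constants depend on $R$. If $m\ge C$ and $4\le h\le\sqrt m/2$, then on $\mathcal B(R)$,*
$$G\ge ch^2m^{-3/2}\ \text{ when } z\ge h,\qquad G\le-ch/m\ \text{ when } z\le-h.$$

PROOF. We use (8) on a set $\mathcal B(R')$ with $R'$ sufficiently large.

CASE 1. $z\ge h$. Let $\sigma$ be the first $j$ at which $Y_j-2C_0j/\sqrt m$ leaves $(-h/2,\sqrt m)$. By the gambler's ruin estimate, this walk reaches $\sqrt m/2$ before $-h/2$ with probability at least $ch/\sqrt m$. It then stays in the interval for $cm$ further steps with probability at least $\frac12$. So $E_0\min(\sigma,m)\ge ch\sqrt m$.

At the state $(s,n,y-h/2)$ we have $G>0$. By Lemma 2, the optimal continuation from that state has $u_j=0$ for $j<\sigma$. Lemma 1 and (8) give
$$G(s,n,y)\ge\frac cm\cdot\frac hm\,E_0\min(\sigma,m)\ge ch^2m^{-3/2}.$$

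CASE 2. $z\le-h$. We first show that, for a small constant $\eta$,
$$g(s,y)\le-\eta/\sqrt m .\tag{9}$$
Put $y'=y-\eta\sqrt m$, $w=\lfloor\eta m/C_0\rfloor$ and $J=\lceil\eta^2m\rceil$, so that $J\le w/2$. By Lemma 2 and (2), $V(s,n+w,y')=V(s,n,y')$. Giving treatment 2 to the next $J$ patients is feasible, so
$$V(s,n+w,y')\ge g(s,y')\sum_{j=1}^J\alpha_{n+j}+E_0V(s+J,n+J,y'+Y_J).$$
By (2), (4) and (8), the last term is at least
$$V(s,n+w,y')+c(w-J)\,E_0\,g(s+J,y'+Y_J)^+ .$$

Suppose (9) fails. Then $g(s,y')\ge-C\eta/\sqrt m$. By (5), (8) and the central limit theorem, $g(s+J,y'+Y_J)\ge\eta/\sqrt m$ with probability at least $c$. These constants do not depend on $\eta$. The last two displays give $0\ge(c\eta^2-C\eta^3)\sqrt m$, which is false for small $\eta$. This proves (9).

Now let $w'=\lfloor h\sqrt m/(4C_0)\rfloor$. By Lemma 2, $G\le0$ at $(s,i,y)$ and at both possible states $(s+1,i,y+Y_1)$, for $n\le i\le n+w'$. The definition of $G$ and (2) then give
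$$G(s,n,y)=G(s,n+w',y)+(\alpha_{n+1}-\alpha_{n+w'+1})\,g(s,y).$$
By (8) and (9), this is at most $-ch/m$. □

The next theorem applies to all $D$-stage strategies, however they mix the treatments within a stage.

THEOREM 3. *For each $\varepsilon>0$ there are constants $c$ and $C$, depending also on $\varepsilon$, with the following property. If $U_\infty-U^\circ\ge\varepsilon\sqrt m$ and $m\ge CD^2$, then*
$$U_\infty-U_D\ge c\sqrt m/D^2 .$$

PROOF. Fix a $D$-stage strategy and let $\Delta$ be its loss. We show that if $\Delta$ is small, the strategy is hardly better than a stopping strategy. Expectations are under $P_0$.

For a large integer $R$, let $\sigma$ be the first $n$ at which $n=Rm$ or $|y|>R\sqrt m$. By (1), the patients after $\sigma$ contribute to the utility in excess of $m\theta_1$ at most
$$A\sqrt m\,\Bigl\{\Psi(\sqrt R)+\sup_\theta P_\theta\Bigl(\max_{j\le m\sqrt R}|Y_j|>R\sqrt m\Bigr)\Bigr\}.$$
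Choose $R$ so that this is at most $\varepsilon\sqrt m/4$. From now on constants may depend on $R$, and Lemma 5 is used on $\mathcal B(2R)$. Let $h=\eta\sqrt m/D$, where $\eta$ is a small constant chosen below. The assumption on $m$ makes $h$ as large as we need.

An *episode* begins whenever $n<\sigma$, $z\le h$, and no episode is in progress. If it begins at $(s_0,n_0,y_0)$, it ends at the first $n>n_0$ at which one of the following holds:

(i) The current stage ends, or $n=Rm$.

(ii) Treatment 2 has been given to $\lceil h^2\rceil$ patients in the episode.

(iii) $y_0-b(s_0,n)\ge4h$.

An episode lies within one stage. Its length, its treatments and the reason for its ending are therefore all determined when it begins. Throughout it, $|b(s,n)-b(s_0,n)|\le C_0\lceil h^2\rceil/\sqrt m\le h$.

At most $D+1$ episodes end by (i). We show that each of the others has conditional expected cost at least $ch^3/m$.

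Suppose the episode ends by (ii), and consider the later half of its patients on treatment 2. Each of them is treated at a state with $y-y_0\in[-7h,-6h]$ with probability at least $c$. At such a state $z\le-h$. By Lemma 5, the expected cost is at least $ch^2\cdot h/m$.

Suppose it ends by (iii). By Lemma 2, at least $ch\sqrt m$ of its patients are treated while $y_0-b(s_0,n)\ge3h$. For small $\eta$, at least half of these receive treatment 1. By Chebyshev's inequality, each is treated at a state with $|y-y_0|\le h$ with probability at least $\frac12$. At such a state $z\ge h$. By Lemma 5, the expected cost is at least $ch\sqrt m\cdot h^2m^{-3/2}$.

Let $K$ be the number of episodes. Let $M_1$ be the number of patients given treatment 1 before $\sigma$ and outside episodes. These patients are treated while $z>h$. Costs are nonnegative, so (3) and Lemma 5 give
$$E_0K\le D+1+Cm\Delta/h^3,\qquad E_0M_1\le Cm^{3/2}\Delta/h^2.\tag{10}$$

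Let $M_2$ be the number of patients given treatment 2 between the start of the first episode and $\sigma$. At most $\lceil h^2\rceil K$ of them lie in episodes. The others lie in the gaps that follow episodes, where $h<z\le C\sqrt m$ by Lemma 2. To count them put
$$\chi(z)=1-\exp(-Bz^+/\sqrt m),$$
with $B$ a constant satisfying $B\theta_1(1-\theta_1)>4C_0$. A patient on treatment 2 in a gap changes $\chi$, in conditional expectation, by at most
$$e^{-Bz/\sqrt m}\bigl\{1-e^{-2BC_0/m}E_0e^{-BY_1/\sqrt m}\bigr\}\le-c/m .$$
A patient on treatment 1 increases $\chi$ by at most $C/m$. Given the start of an episode, the expected value of $z^+$ at its end is at most $Ch$, so that of $\chi$ is at most $Ch/\sqrt m$. Since $\chi\ge0$, summing over the gaps and using (10) gives
$$E_0M_2\le Ch\sqrt m\,E_0K+CE_0M_1\le C\bigl(hD\sqrt m+m^{3/2}\Delta/h^2\bigr).\tag{11}$$

Let $\tau$ be the number of observations on treatment 2 before the first episode, or before $\sigma$ if there is no episode. This is a stopping time for $(Y_j)$, so it defines a stopping strategy. Under that strategy, each of the first $\tau$ observations on treatment 2 is made at most $M_1$ places earlier than under the given strategy. Their total discount weight increases by at most
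$$\sum_{j\ge1}(\alpha_j-\alpha_{j+M_1})\le M_1 .$$
Since $|g|\le C/\sqrt m$ before $\sigma$, the utility of the given strategy satisfies
$$U_\infty-\Delta\le U^\circ+Cm^{-1/2}E_0(M_1+M_2)+\varepsilon\sqrt m/4 .$$
By (10), (11) and the hypothesis,
$$\tfrac34\varepsilon\sqrt m\le\Delta+C\eta\sqrt m+CD^2\Delta/\eta^2,$$
where $C$ does not depend on $\eta$. Choose $\eta$ so that $C\eta\le\varepsilon/4$. Then $\Delta\ge c\sqrt m/D^2$. □

It remains to verify the hypothesis of Theorem 3. The converse of Berry and Fristedt (1979) shows that some prior makes $U_\infty>U^\circ$. We need a prior on the scale $m^{-1/2}$ and a difference of order $\sqrt m$.

THEOREM 4. *Suppose $T$ is smooth but not regular. Let $H=\pm a$ with equal probabilities, where $a$ is a sufficiently large constant. Then there is an $\varepsilon>0$ such that $U_\infty-U^\circ\ge\varepsilon\sqrt m$ for all large $m$.*

PROOF. Use subscripts $\pm$ for the two values of $\theta_2$. Let $Z_j$ be the likelihood ratio of $P_+$ to $P_-$ for $j$ new observations, and put $i_m=-E_-\log Z_1$. Then
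$$mi_m\to\iota=2a^2/\{\theta_1(1-\theta_1)\}.$$
At a state $(s,n,y)$ let $\omega=\Lambda_+/\Lambda_-$ be the posterior odds. The value of stopping after $\tau$ more observations is $a\Lambda_-/(2\sqrt m)$ times
$$\omega E_+\sum_{j=1}^\tau\alpha_{n+j}-E_-\sum_{j=1}^\tau\alpha_{n+j}.\tag{12}$$

Fix $t\ge0$ and $\nu\in(0,1)$, and let $n=\lfloor tm\rfloor$. We show that for large $a$, and then large $m$,
$$\omega\iota e(t)\ge1+\nu\ \Longrightarrow\ V^\circ\ge c\Lambda_-\sqrt m,\tag{13}$$
$$\omega\iota e(t)\le1-\nu\ \Longrightarrow\ V^\circ=0.\tag{14}$$

For (13), stop when first $Z_j\le e^{-x}$. Then $P_+(\tau=\infty)\ge1-e^{-x}$, and Wald's identity gives $E_-\tau\le\{x+o(1)\}/i_m$. So (12) is at least
$$m\bar F(t)\iota^{-1}\{(1+\nu)(1-e^{-x})-x-o(1)\}.$$
For small fixed $x$ this is at least $cm$.

For (14), take any $\tau$. Let $J=\lceil\eta m\rceil$ and $\bar\tau=E_-\min(\tau,J)$. The function $\psi(x)=x-1-\log x$ is nonnegative, and $x\le(1+\eta)\psi(x)+C_\eta$. For $j\le J$, optional stopping gives $E_-\psi(Z_{\tau\wedge j})\le i_m\bar\tau$. Hence
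$$P_+(\tau>j)=E_-[Z_j;\tau>j]\le(1+\eta)i_m\bar\tau+C_\eta P_-(\tau>j).$$
For $j>J$ use the bound at $J$, together with $P_-(\tau>J)\le\bar\tau/J$. Summing against the discounts,
$$E_+\sum_{j=1}^\tau\alpha_{n+j}\le\{(1+\eta)\iota\Psi(t)+C_\eta'+o(1)\}\,\bar\tau ,$$
where $C'_\eta$ does not depend on $a$. The second expectation in (12) is at least $\{\bar F(t+\eta)-o(1)\}\bar\tau$. Choosing $\eta$ small and then $\iota$ large makes (12) nonpositive for all $\tau$. This proves (14).

Since $T$ is not regular, there are $t_1<t_2$ with $e(t_1)<e(t_2)$. Let $n_i=\lfloor t_im\rfloor$, and choose $\nu$ so that
$$\omega_1\equiv\frac{1-\nu}{\iota e(t_1)}>\frac{1+\nu}{\iota e(t_2)}\equiv\omega_2 .$$
Fix $a$ so large that $\iota\ge2$ and that (13) and (14) hold at $0$, $t_1$ and $t_2$.

Let $\beta(s)=b^\circ(s,s)$. Since $e(0)=1$, (13) gives $\beta(0)\le-c\sqrt m$. By (14), the odds at $(n_1,\beta(n_1))$ are at least $\omega_1$, so $\beta(n_1)\ge-C\sqrt m$. By Lemma 2, the rescaled boundaries $\beta(mt)/\sqrt m$ are uniformly Lipschitz and uniformly bounded on $[0,t_2]$.

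Fix $0<\eta'<t_2-t_1$. By Donsker's theorem, with $P_0$-probability bounded away from zero, $Y$ stays above $\beta$ until $n_1$ and crosses it by $n_1+\eta'm$. At this crossing $\Lambda_-\ge c$, and the odds are at least $\omega_1e^{-C\eta'-o(1)}$. For small $\eta'$ they exceed $\omega_2$.

On this event, modify the best stopping strategy as follows. Use treatment 1 until $n_2$ patients have been treated, and then follow the best stopping strategy from the current state. By (13), the modification gains at least $c\sqrt m$. □

We can now state the main result. Put
$$\ell_D=\limsup_{m\to\infty}\,(U_\infty-U_D)/\sqrt m .$$

THEOREM 5. *Let $T$ be smooth. The following are equivalent.*

(a) *$T$ is regular.*

(b) *For every bounded $H$, $\ell_D\le Ce^{-c\sqrt D}$ for all $D$.*

(c) *For every symmetric two-point $H$, $D^2\ell_D\to0$.*

(d) *For every bounded $H$, every $D$ and all large $m$, some optimal $D$-stage strategy confines treatment 1 to the last stage.*

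*If moreover $\lambda>0$, then for each admissible $H$ there are only two possibilities. If $U_\infty-U^\circ=o(\sqrt m)$, then $\ell_D\le Ce^{-c\sqrt D}$. Otherwise*
$$c/D^2\le\ell_D\le C/D^2\qquad\text{for all } D.$$

PROOF. Theorem 1 shows that (a) implies (b), and (b) clearly implies (c). Theorems 3 and 4 show that (c) implies (a). That regularity of the discount sequence implies (d) is the corollary to Theorem 8 of Witmer (1986).

Suppose (d) holds. The last stage is best given entirely to one treatment, so $U_D\le U^\circ$. If $T$ were not regular, Theorems 2 and 4 would give an $H$ with
$$U_D-U^\circ\ge(\varepsilon-C/D^2)\sqrt m>0$$
for large $D$ and all large $m$. So (d) implies (a).

The two possibilities follow from Theorem 1 and from Theorems 2 and 3, respectively. □

COMMENT. We have not identified the constant in the order $D^{-2}$, and in the regular case we have proved only an upper bound. The results do not cover irregular distributions that fail to be smooth, or priors that stay fixed as $m$ grows.

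The bounds in Theorems 1, 2 and 3 allow $D$ to grow with $m$. Together with Theorem 4, they give the number of stages needed to match the sequential optimum.

COROLLARY. *Let $D^*(m)$ be the least $D$ for which $U_\infty-U_D\le1$. If $T$ is regular, then $D^*(m)=O(\log^2m)$. If $T$ is smooth and $H$ is admissible, then $D^*(m)=O(m^{1/4})$. If $T$ is smooth but not regular, there is a symmetric two-point $H$ for which*
$$c\,m^{1/4}\le D^*(m)\le C\,m^{1/4}$$
*for all large $m$.*
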